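\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Universality of the free energy and persistence of local minima\\ for CDMA demodulation with structured spreading codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study large code-division multiple-access (CDMA) systems at fixed load, in which each user draws a spreading sequence independently from a prescribed family. We assume that the family is isotropic and that its quadratic forms concentrate, which is the usual hypothesis for the Marchenko--Pastur law. This covers four-wise independent chips, hence Gold sequences with random phases, and random submatrices of any much larger Hadamard matrix. We prove that the free energy per user at every temperature, and the ground state energy per user of the maximum-{\it a-posteriori} (MAP) demodulator, are asymptotically those of Gaussian spreading. In particular Tanaka's capacity formula holds for all these codes. Three-wise independence is not sufficient. For metastable states we prove a one-sided comparison. Up to a subexponential factor and an arbitrarily small loss in barrier height, every such family has at least as many states enclosed by an extensive energy barrier as Gaussian spreading has. As the load grows at fixed noise level, the exponent of the typical number of local minima tends to $\log 2$, and so exceeds that of the Sherrington--Kirkpatrick model, even if we require stability against cluster flips of small linear size. The proofs show that the directions in which a spreading sequence fails to look Gaussian are confined to a set of negligible Gaussian width.
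\end{abstract}

\noindent{\bf Keywords:} CDMA, Spin Glasses, Metastable States, Universality, Gold Codes, Cavity Method

\section{Introduction}

Much of our understanding of large CDMA systems comes from statistical mechanics. Tanaka's replica analysis \cite{Tanaka} predicts the performance of Bayesian demodulators, and his formula for the capacity is now a theorem \cite{RP,BKMMZ}. The MAP demodulator seeks the ground state of a spin glass Hamiltonian, and a local search for it may stop at a metastable state. Hatchett and Inoue \cite{HI} counted these states by the method of Tanaka and Edwards \cite{TE}. Their calculation gives exponentially many, and more than in the Sherrington--Kirkpatrick (SK) model when the load is heavy. They left stability against cluster flips open.

All of these calculations take the chips of the spreading sequences to be independent. In practice a sequence of length $N$ is taken from an algebraic family such as Gold's \cite{Gold}, and is specified by $O(\log N)$ bits. One would like to know whether the predictions survive for such codes, and whether a well-designed family can remove the local minima.

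Lindeberg's method \cite{Chatterjee} shows that the distribution of the chips is irrelevant as long as they are independent. This was proved for the capacity in \cite{KMac,KMon} and for constrained least squares in \cite{OT}. With dependent chips, the Marchenko--Pastur law is known for linear codes of dual distance at least five \cite{BT,XX}, and more generally when quadratic forms concentrate \cite{BZ,Yaskov}. For structured matrices there are universality theorems for boundedly many steps of first-order iterations \cite{DLS,GJKP}, for convex least squares \cite{DSL}, and for Ising free energies at high temperature \cite{FMWW,MR}. These do not reach a discrete problem at low temperature. The theorems of \cite{HL,MS} allow dependent coordinates, but they assume that the projections on all relevant directions are Gaussian. For a structured code that assumption is the main difficulty, because the relevant directions are chosen by the Gibbs measure.

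In this paper we show that the hypothesis which gives the Marchenko--Pastur law also gives the Gaussian free energy at all temperatures, down to the ground state. We further show that a family satisfying it cannot have exponentially fewer extensive traps than Gaussian spreading. The main tool is a decomposition. Every vector is the sum of a part taken from a fixed set of negligible Gaussian width and a part in whose direction the code is Gaussian. That {\it most} directions are Gaussian is classical \cite{Sudakov,DF}, but the exceptional directions can have probability $\rme^{-O(N)}$, which is too large to ignore in a partition function. Non-Gaussian directions have been isolated in particular models, namely random features \cite{WHLFM} and the Hopfield model \cite{ABCHIM}. Our use of Gaussian width is in the spirit of Eldan's gradient complexity \cite{Eldan}.

Section 2 introduces the model and the class of codes. Section 3 gives the results on the free energy, and section 4 those on local minima. In section 5 we state the decomposition and derive both sets of results from one comparison principle. Section 6 is a summary. Three longer calculations are carried out in the appendices.

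\section{A model CDMA system with structured spreading codes}

There are $K$ users, with information bits $s^0\in\{\pm1\}^K$ and spreading sequences $b_1,\dots,b_K\in\R^N$. The sequences are the columns of a matrix $B$. The received signal and the Hamiltonian are
\begin{equation}
y=Bs^0+w,\qquad H(s)=|y-Bs|^2,
\end{equation}
where $w\sim N(0,\sigma^2I)$ is independent of $B$, and $|\cdot|$ is the Euclidean norm. The MAP demodulator minimizes $H$. Throughout, $\sigma\ge0$ is fixed and $K,N\to\infty$ with $N/K\to\alpha\in(0,\infty)$. The word $s^0$ is arbitrary and independent of $(B,w)$. After rescaling, the model of \cite{HI} is the case of independent chips $\pm N^{-1/2}$ with $\sigma^2=1/(\alpha\beta_s)$.

\begin{definition}
The code is {\it admissible} if $b_1,\dots,b_K$ are independent copies of a random unit vector $b$ with $\E b=0$, $\E bb^T=I/N$ and
\begin{equation}
\varepsilon_N:=\sup_{A=A^T,\ \|A\|\le1}\E\left|b^TAb-\frac{\tr A}{N}\right|\longrightarrow0. \label{eq:adm}
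\end{equation}
\end{definition}

Here $\|A\|$ is the operator norm. When $s^0$ is uniformly random, the condition $\E b=0$ is no restriction. Indeed, multiplying each $b_k$ and the corresponding bit by a common random sign only relabels the states. We attach such signs in the examples where necessary.

\paragraph{Four-wise independent chips.} Suppose that the chips are $\pm N^{-1/2}$ and that any four of them are independent and unbiased. Then $b^TAb$ has variance at most $2\|A\|_F^2/N^2$, so $\varepsilon_N\le\sqrt{2/N}$. This includes the model of \cite{HI}. It also includes
\[
b(u)=N^{-1/2}(-1)^{\mathrm{Tr}(c_1u+c_2u^3)},\qquad u\in\mathbb F_{2^m}\setminus\{0\},\quad N=2^m-1,
\]
with $c_1,c_2$ uniform in $\mathbb F_{2^m}$, because the dual code is the double-error-correcting BCH code. For odd $m$ these are the Gold sequences with all their cyclic shifts, together with the constant word. Each user needs $2\log_2(N+1)$ random bits.

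\paragraph{Families near the Welch bound.} Let $b$ be uniform on a tight frame of $M$ unit vectors. The kernel
\[
\mathcal K(b,b')=N(b\cdot b')^2-1=N\tr\big[(bb^T-I/N)(b'b'^T-I/N)\big]
\]
is positive semidefinite and has mean zero for independent $b,b'$. Writing the absolute value in (\ref{eq:adm}) as multiplication by a sign $f(b)$ and using $\|A\|_F\le\sqrt N$, we get
\begin{equation}
\varepsilon_N^2\le\sup_{|f|\le1}\E\, f(b)f(b')\mathcal K(b,b'). \label{eq:kernel}
\end{equation}
Suppose that $M/N\to\infty$ and that $N(b\cdot b')^2\le1+o(1)$ for distinct members. Then (\ref{eq:kernel}) is at most $2\E\mathcal K_+\le 2N/M+o(1)$. So equiangular tight frames of growing redundancy are admissible, as are unions of a growing number of mutually unbiased bases.

\paragraph{Submatrices of Hadamard matrices.} Take any Hadamard matrix of order $M$, with $M/N\to\infty$. Keep a uniformly random set of $N$ rows, and let $b$ be a uniformly random column of what remains, divided by $\sqrt N$. By (\ref{eq:kernel}), $\varepsilon_N^2$ is at most the top eigenvalue of $\mathcal K$ on $L^2$ of the uniform measure on columns. Let $\mathcal K_0$ be $\mathcal K$ with its diagonal removed. This lowers all eigenvalues by $(N-1)/M$, so
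\[
\lambda_{\max}(\mathcal K_0)^3\le\tr\mathcal K_0^3+(N/M)\tr\mathcal K_0^2.
\]
For three distinct columns, the two products of the first with the others take each pair of signs on exactly $M/4$ rows. Hence the three inner products, multiplied by $\sqrt N$, converge with all moments to independent standard Gaussians. It follows that $\E\tr\mathcal K_0^3\to0$ and $\E\tr\mathcal K_0^2\to2$. Thus $\varepsilon_N\to0$ in probability over the choice of rows.

\medskip
Our reference is Gaussian spreading, in which $B$ is replaced by a matrix $G$ with independent $N(0,1/N)$ entries. A superscript $G$ marks quantities of that system. The two systems may be coupled in any way. We write ``w.h.p.'' for ``with probability tending to one''.

\section{The free energy and the ground state energy}

In terms of the error vector $x=s^0-s$, the energy is $|Bx+w|^2$. We allow any distribution of $x$, so that constraints on the bit error rate and outer codes are included.

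\begin{theorem}\label{thm:free}
Let the code be admissible and fix $\beta>0$. For a finitely supported probability measure $p$ on $[-2,2]^K$, put $F_p=\log\sum_xp(x)\rme^{-\beta|Bx+w|^2}$. Then
\begin{equation}
\sup_p\ \E\big|F_p-\E F_p^G\big|=o(K). \label{eq:free}
\end{equation}
Moreover, uniformly over nonempty deterministic sets $\mathcal X\subset[-2,2]^K$,
\begin{equation}
\E\Big|\inf_{x\in\mathcal X}|Bx+w|^2-\E\inf_{x\in\mathcal X}|Gx+w|^2\Big|=o(K). \label{eq:ground}
\end{equation}
\end{theorem}

We assume neither replica symmetry nor the Nishimori condition. Equation (\ref{eq:ground}) applies to the energy of the MAP solution. It also applies to the lowest energy at any prescribed bit error rate, so this whole energy profile is universal.

\begin{corollary}\label{cor:tanaka}
Let the code be admissible, let $s^0$ be uniform and let $\sigma>0$. Then the mutual information satisfies
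\begin{equation}
\lim\frac1K I(s^0;y\mid B)=\min_{0<\eta\le1}\left\{i\left(\frac{\eta}{\sigma^2}\right)+\frac\alpha2(\eta-1-\log\eta)\right\}, \label{eq:tanaka}
\end{equation}
where $i(\gamma)=\gamma-\E\log\cosh(\gamma+\sqrt\gamma\,\xi)$ and $\xi\sim N(0,1)$.
\end{corollary}

\begin{proof}
Take $\beta=1/(2\sigma^2)$ and let $p$ be the law of $s^0-s$ for uniform $s$. Then $I(s^0;y\mid B)=-\E F_p-N/2$. For Gaussian spreading, (\ref{eq:tanaka}) is proved in \cite{BKMMZ}; see also \cite{RP}. Now apply (\ref{eq:free}).
\end{proof}

Four-wise independence cannot be weakened to three-wise independence. Let $b$ be a uniformly chosen Walsh sequence of length $N$ with a random sign. Any three chips are independent. However, a positive fraction of the sequences is used by exactly two users, and such a pair conveys at most $\frac32\log2$ nats. The information per user therefore stays below $\log2-c(\alpha)$ for all $\sigma$, with $c(\alpha)>0$. The right side of (\ref{eq:tanaka}) tends to $\log2$ as $\sigma\to0$.

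\section{The number of local minimum states}

Let $g_0$ be the number of states whose energy is not lowered by any single bit flip. Let $g_{\rm cl}(a)$ be the number whose energy is not lowered by flipping any cluster of at most $aK$ bits. Let $g_{\rm gap}(\gamma)$ be the number for which every single flip raises the energy by at least $\gamma$. States of the last kind have been studied in the SK model and on random graphs \cite{MSS,HS}.

For $0<a<1/2$ and $\Delta>0$, we call $s$ an $(a,\Delta)$-{\it trap} if
\[
H(s')\ge H(s)+\Delta K\quad\text{whenever}\quad aK\le d(s,s')\le2aK,
\]
where $d$ is the Hamming distance. Let $T(a,\Delta,e)$ count the $(a,\Delta)$-traps with $H(s)\le eK$.

Given a trap $s$, minimize $H$ over the ball of radius $2aK$ around it. The minimizer lies within distance $aK$ of $s$, so it is stable against clusters of size $aK$. Each minimizer arises from at most $\rme^{h(a)K}$ traps, where $h$ is the binary entropy in nats. Hence, once $aK\ge1$,
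\begin{equation}
g_0\ge g_{\rm cl}(a)\ge \rme^{-h(a)K}\,T(a,\Delta,\infty). \label{eq:trapmin}
\end{equation}

\begin{theorem}\label{thm:traps}
Let the code be admissible. Fix $0<a<1/2$, $\Delta>\Delta'>0$ and $\delta>0$. Fix also $e<e'$, or let $e=e'=\infty$. Then w.h.p.
\begin{equation}
T(a,\Delta',e')\ge \rme^{-\delta K}\,T^G(a,\Delta,e).
\end{equation}
\end{theorem}

This compares typical numbers, and involves no annealed average. It also yields exact fixed points of the zero-temperature dynamics.

\begin{corollary}\label{cor:gap}
Let the code be admissible. For all $\gamma,\delta>0$ there is $a>0$ such that w.h.p.
\[
g_0\ge g_{\rm cl}(a)\ge \rme^{-\delta K}g^G_{\rm gap}(\gamma).
\]
\end{corollary}

\begin{proof}
Let $G_k$ be the columns of $G$. In the Gaussian system, the cost of flipping a set $A$ equals the sum of the single-flip costs plus
\[
4\Big(\Big|\sum_{k\in A}s_kG_k\Big|^2-\sum_{k\in A}|G_k|^2\Big).
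\]
We use the $\chi^2$ tail bound and a union bound over signed sets. For small $a$, w.h.p.\ this term is at least $-C|A|\sqrt{a\log(1/a)/\alpha}$ for all $s$ and all $A$ with $aK\le|A|\le2aK$. So for small $a$, every state counted by $g^G_{\rm gap}(\gamma)$ is an $(a,\gamma a/2)$-trap. Choose $a$ with $h(a)<\delta/2$ as well, and apply Theorem \ref{thm:traps} and (\ref{eq:trapmin}).
\end{proof}

At heavy load the Gaussian count can be bounded directly. We do so in Appendix C, with the following result.

\begin{corollary}\label{cor:heavy}
For every $C_0$ there is $\alpha_0>0$ with the following property. Let $\alpha<\alpha_0$ and $\alpha\sigma^2\le C_0$, and put $a=\alpha/(50\log(1/\alpha))$. Then for every admissible code, w.h.p.
\[
\log2-\alpha^{1/8}\le\frac1K\log g_{\rm cl}(a)\le\frac1K\log g_0\le\log2.
\]
\end{corollary}

The SK exponent of \cite{TE} is $0.19923$. Thus, for every $\beta_s$ and all small $\alpha$, the finding of \cite{HI} that CDMA has more local minima than the SK model is correct for the typical count. It remains correct for Gold sequences, and for states that resist cluster flips of size $aK$.

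\section{Beyond independent chips}

Below, $Z$ is a standard Gaussian vector in $\R^N$, independent of everything else, and $r(x)=Bx+w$. Constants $C$ do not depend on $N$.

\begin{lemma}\label{lem:norm}
Let $S=|w|+\sup_{x\in[-2,2]^K}|Bx|+\sup_{x\in[-2,2]^K}|Gx|$. There is a constant $R_0$ such that $\Pr(S>R_0\sqrt N)=O(\rme^{-\sqrt N})$. Also $\E S^2=O(N)$.
\end{lemma}

\begin{proof}
The Gaussian terms are standard. The term with $B$ is twice $V=\sup_{|\theta|=1}\sum_k|b_k\cdot\theta|$. Symmetrization and contraction give $\E V\le K/\sqrt N+2\sqrt K$. As a supremum of sums of independent terms in $[0,1]$, $V$ is self-bounding. Hence $\Pr(V\ge\E V+u)\le\exp[-u^2/(2\E V+2u/3)]$ by \cite[Theorem 6.12]{BLM}.
\end{proof}

\subsection{The non-Gaussian directions}

Let $\varphi(\theta)=\E\rme^{\rmi b\cdot\theta}$. The following proposition is proved in Appendix A. It is the only place where (\ref{eq:adm}) is used.

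\begin{proposition}\label{prop:norm}
For an admissible code there are norms $\|\cdot\|_*$ on $\R^N$ with
\[
W:=\E\|Z\|_*=o(N)
\]
and with the following property. Call a sequence of vectors $\rho$ {\rm regular} if $|\rho|=O(\sqrt N)$ and $\|\rho\|_*=O(N)$. For every regular $\rho$ and every sequence $\theta$ with $|\theta|=O(\sqrt N)$,
\begin{align}
\varphi(\theta+\rho)&=\varphi(\theta)\exp\left(-\frac{|\theta+\rho|^2-|\theta|^2}{2N}\right)+o(1), \label{eq:char}\\
\E\rme^{b\cdot\rho}&=\rme^{|\rho|^2/2N}+o(1). \label{eq:laplace}
\end{align}
\end{proposition}

Both identities hold exactly for a Gaussian column. Fixed linear combinations of regular vectors are regular. So (\ref{eq:char}) says that the projections of $b$ on finitely many regular vectors are asymptotically jointly Gaussian. It also says that they are asymptotically independent of $b\cdot\theta$ whenever these vectors have inner product $o(N)$ with $\theta$.

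Let $\mathcal C$ be the unit ball of the dual norm. Then $\|v\|_*=\max_{\ell\in\mathcal C}\ell\cdot v$, and $W$ is the Gaussian width of $\mathcal C$. For $t\ge1$, let $\Pi_t$ be the Euclidean projection on $t\mathcal C$. The characterization of projections gives
\begin{equation}
t\|z-\Pi_tz\|_*=(z-\Pi_tz)\cdot\Pi_tz\le|z|^2/4. \label{eq:proj}
\end{equation}
Thus $z-\Pi_tz$ is regular whenever $|z|=O(\sqrt N)$. This is the decomposition described in the introduction.

\subsection{A filtered energy}

We remove from the energy the part that lies in $t\mathcal C$, and smooth the result. With $z=r+Z$ and expectations over $Z$ only, define
\begin{align*}
U_t(r)&=\E\max_{\ell\in t\mathcal C}\{2\ell\cdot z-|\ell|^2\},& H_t(r)&=|r|^2-U_t(r),\\
\pi_t(r)&=\E\,\Pi_tz,& \rho_t(r)&=r-\pi_t(r),\\
k_t(r)&=\E\,(z-\Pi_tz)\cdot\Pi_tz,& M_t(r)&=\nabla\pi_t(r).
\end{align*}

\begin{lemma}\label{lem:filter}
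For all $r,v,b\in\R^N$ the following hold.
\begin{enumerate}
\item[(a)] $\nabla H_t=2\rho_t$, $\ t\,\partial_tU_t=2k_t$, and $0\le U_t\le\min\{|r|^2+N,\ 2tW+2r\cdot\pi_t\}$.
\item[(b)] $|\pi_t|,|\rho_t|\le|r|+\sqrt N$, $\ |\pi_t\cdot v|\le t\|v\|_*$, and $t\|\rho_t\|_*\le k_t\le(|r|^2+N)/4$. Also $|k_t(r+v)-k_t(r)|\le2|v|(|r|+|v|+\sqrt N)$.
\item[(c)] $0\preceq M_t\preceq I$, $\ \tr M_t\le tW$, and $b^TM_t(r+v)b\le \rme^{|v|^2/2}|b|\,(b^TM_t(r)b)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The maximum is attained only at $\ell=\Pi_tz$. The envelope theorem gives $\nabla U_t=2\pi_t$ and the derivative in $t$. The maximum lies in $[0,|z|^2]$. Since $U_t$ is convex, $U_t(r)\le U_t(0)+2r\cdot\pi_t(r)$, and $U_t(0)\le2tW$.

(b) The maps $\Pi_t$ and $I-\Pi_t$ are contractions that fix $0$. Moreover $\pi_t\in t\mathcal C$ and $\rho_t=\E(z-\Pi_tz)$. The claims follow from these facts, (\ref{eq:proj}) and Jensen's inequality.

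(c) The map $\Pi_t$ is a contraction and the gradient of a convex function, so $0\preceq\nabla\Pi_t\preceq I$ almost everywhere. Integration by parts gives $\tr M_t=\E\,Z\cdot\Pi_tz\le tW$. Finally,
\[
b^TM_t(r+v)b=\E\big[b^T\nabla\Pi_t(z)b\ \rme^{Z\cdot v-|v|^2/2}\big],
\]
and the last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Put $\Theta=(N/W)^{1/4}$. Then $\Theta\to\infty$, and $tW=o(N)$ for all $t\le\Theta^3$.

\subsection{Comparison of two-level free energies}

A trap is defined by a minimum over its neighbourhood, so we need a free energy with two levels. Let $p$ be a finitely supported probability measure on $[-2,2]^K$. For each $x$ in its support, let $p_x$ be another such measure. Let $\psi$ be a $C^1$ function on $\R^2$ with
\[
\eta\le\partial_1\psi\le\Lambda,\qquad-\Lambda\le\partial_2\psi\le0.
\]
The positive constants $\eta,\Lambda,\beta$ are fixed, while $p$, $p_x$ and $\psi$ may depend on $K$. Define
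\begin{equation}
I(x)=-\frac1\beta\log\sum_{x'}p_x(x')\rme^{-\beta|r(x')|^2},\qquad
F=\log\sum_xp(x)\rme^{-\psi(|r(x)|^2,\,I(x))}. \label{eq:twolevel}
\end{equation}

\begin{proposition}\label{prop:compare}
For an admissible code there are numbers $f_K$ such that
\[
\E(f_K-F)_+=o(K),\qquad \E(F^G-f_K)_+=o(K).
\]
If $\psi$ does not depend on its second argument, then $\E|F-f_K|+\E|F^G-f_K|=o(K)$.
\end{proposition}

Take $t_1\in[1,\Theta]$ and $t_2\in[\Theta^2,\Theta^3]$. In (\ref{eq:twolevel}), replace $|r(x')|^2$ by $H_{t_2}(r(x'))$ and $|r(x)|^2$ by $H_{t_1}(r(x))$, and call the results $\tilde I$ and $\tilde F$. We use the same set $\mathcal C$ in both systems. Write $[\cdot]_x$ for the Gibbs average over $x'$ associated with $\tilde I(x)$, and $\langle\cdot\rangle$ for the Gibbs average over $x$ associated with $\tilde F$. Functions of $r$ inside an average are evaluated at the residual of the sampled vector. The next lemma is proved by the cavity method in Appendix B.

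\begin{lemma}\label{lem:cavity}
For any sequences $t_1,t_2$ in the above ranges, the following hold.
\begin{enumerate}
\item[(a)] $\E\tilde F-\E\tilde F^G=o(K)$, and both $\tilde F$ and $\tilde F^G$ have variance $O(K)$.
\item[(b)] In either system, if $\E\langle k_{t_1}\rangle=o(N)$, then $\E\langle U_{t_1}\rangle=o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
{\it Step 1: the choice of $t_2$.} In this step we work in the Gaussian system and drop the superscript. Let $\langle\cdot\rangle_0$ be the Gibbs average of the unfiltered $F$. We show that for a suitable $t_2$,
\begin{equation}
\E\langle I-\tilde I\rangle_0=o(N). \label{eq:inner}
\end{equation}
By Lemma \ref{lem:filter}(a), we have $t_2\,\partial_{t_2}\tilde I=-2[k_{t_2}]_x$ and $0\le I-\tilde I\le S^2+N$. Integrate against $\rmd t_2/t_2$ over $[\Theta^2,\Theta^3]$. This gives a value $t_2$, which we now fix, with
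\begin{equation}
\E\langle[k_{t_2}]_x\rangle_0\le CN/\log\Theta. \label{eq:t2}
\end{equation}
Jensen's inequality and Lemma \ref{lem:filter}(a) give
\[
I-\tilde I\le[U_{t_2}]_x\le2t_2W+2[\,w\cdot\pi_{t_2}+Gx'\cdot\pi_{t_2}]_x.
\]
The noise term has expectation at most $2\sigma t_2W$.

For the last term we integrate by parts in $G$. Let $\omega(x,x')$ be the weight of the pair $(x,x')$ in $\langle[\cdot]_x\rangle_0$. Then
\begin{equation}
\E\langle[Gx'\cdot\pi_{t_2}]_x\rangle_0=\frac1N\E\Big\langle\big[\,|x'|^2\tr M_{t_2}+\pi_{t_2}^T(\nabla_G\log\omega)\,x'\,\big]_x\Big\rangle_0. \label{eq:ibp}
\end{equation}
The first term is $O(t_2W)$. In the second,
\[
\nabla_G\log\omega=-2\,\partial_1\psi\ r(x)x^T-\partial_2\psi\,\nabla_GI(x)-\nabla_GF-2\beta\rho_{t_2}(r(x'))x'^T+\beta\nabla_G\tilde I(x).
\]
This is a combination of Gibbs averages of rank-one matrices $\zeta v^T$, with bounded coefficients and with $v\in[-2,2]^K$. By Lemma \ref{lem:filter}(b), each such matrix contributes at most $Ct_2\|\zeta\|_*$ to (\ref{eq:ibp}). There are two kinds of $\zeta$.
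\begin{itemize}
\item $\zeta=\rho_{t_2}(r(v))$, with $v$ sampled from $\langle[\cdot]_x\rangle_0$. Then $t_2\E\|\zeta\|_*=o(N)$ by (\ref{eq:t2}).
\item $\zeta=r(v)$, with $v$ sampled from the outer or the inner Gibbs measure of the unfiltered model. A common rotation of $G$ and $w$ preserves their law and all unfiltered energies. So $\zeta$ is spherically symmetric, and $t_2\E\|\zeta\|_*=O(t_2W)=o(N)$.
\end{itemize}
This proves (\ref{eq:inner}).

{\it Step 2: the choice of $t_1$.} In either system,
\[
t_1\,\partial_{t_1}\tilde F=2\langle\partial_1\psi\ k_{t_1}\rangle\ge2\eta\langle k_{t_1}\rangle.
\]
As $t_1$ ranges over $[1,\Theta]$, $\tilde F$ changes by at most $\Lambda(S^2+N)$. Hence some $t_1$ satisfies $\E\langle k_{t_1}\rangle\le CN/\log\Theta$ in both systems at once. By Lemma \ref{lem:cavity}(b), $\E\langle U_{t_1}\rangle=o(N)$ in both.

{\it Step 3: conclusion.} We have $H_{t_1}\le|r|^2$ and $\tilde I\le I$. The bounds on the derivatives of $\psi$ and Jensen's inequality give
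\[
F\ge\tilde F-\Lambda\langle U_{t_1}\rangle,\qquad \tilde F^G\ge F^G-\Lambda\langle I-\tilde I\rangle_0.
\]
By Steps 1 and 2 and Lemma \ref{lem:cavity}(a), the first assertion holds with $f_K=\E\tilde F^G$. If $\psi$ does not depend on its second argument, then $\tilde F-\Lambda\langle U_{t_1}\rangle\le F\le\tilde F$ in both systems. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Apply Proposition \ref{prop:compare} with $\psi(u,v)=\beta u$. The sequence of measures $p$ is arbitrary, so (\ref{eq:free}) follows.

For (\ref{eq:ground}), round the points of $\mathcal X$ to a grid of mesh $1/j$ in $[-2,2]^K$. By Lemma \ref{lem:norm}, this changes the infimum by at most $CK/j$ in $L^1$. Let $p$ be uniform on the rounded set. Then $-F_p/\beta$ is within $K\log(4j+1)/\beta$ of the minimum over that set. Let $K\to\infty$, then $\beta\to\infty$, then $j\to\infty$.
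\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:traps}]
We may assume $\delta<1$ and condition on $s^0$. Identify $s$ with $x=s^0-s$. Let $p$ be uniform on all states, and let $p_x$ be uniform on the shell $aK\le d(s,s')\le2aK$. Put $\phi(u)=\log(1+\rme^u)$ and
\[
\psi(u,v)=\eta u+\kappa\,\phi(u+\Delta K-v)+\kappa\,\phi(u-eK).
\]
The last term is omitted when $e=\infty$. Choose $\eta$ with $\eta R_0^2\alpha<\delta/4$. Choose $\beta$ with $(\log2)/\beta\le(\Delta-\Delta')/2$. Choose $\kappa$ with $\kappa(\Delta-\Delta')\ge4$ and, if $e<\infty$, with $\kappa(e'-e)\ge2$.

The quantity $I(x)$ exceeds the minimum energy on the shell by an amount in $[0,K(\log2)/\beta]$. So, w.h.p., every state counted by $T^G(a,\Delta,e)$ has $\psi\le\delta K/4+2\kappa$. On the other hand $\psi\ge0$ for all states, and $\psi\ge2K$ for every state not counted by $T(a,\Delta',e')$. By Proposition \ref{prop:compare}, w.h.p.
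\[
T(a,\Delta',e')+\rme^{-K}\ge2^K\rme^{F}\ge2^K\rme^{F^G-\delta K/8}\ge\rme^{-\delta K/2}\,T^G(a,\Delta,e).
\]
The claim is trivial if $T^G=0$. If $T^G\ge1$, the term $\rme^{-K}$ is at most half of the right side for large $K$, and the claim follows.
\end{proof}

\section{Summary}

We compared Gaussian spreading with codes drawn independently from an isotropic family whose quadratic forms concentrate. The free energy at each temperature and the ground state energy agree to leading order, and Tanaka's capacity formula follows. For binary chips, four-wise independence is sufficient and three-wise independence is not. Every extensive trap count of the Gaussian system is a lower bound, at the exponential scale and with a slightly lower barrier, for the corresponding count of the structured system. At heavy load this gives $2^{(1-o_\alpha(1))K}$ local minima that resist cluster flips of small linear size. A designer who hopes for exponentially fewer traps than Gaussian spreading has must therefore leave the admissible class, for instance by coordinating the sequences of different users.

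Two limitations should be noted. The comparison of trap counts is one-sided: a structured code might have further traps whose residuals have a large component in $t\mathcal C$. Also, we bound the Gaussian count explicitly only at heavy load, and we do not prove the replica symmetric formula of \cite{HI}.

\appendix
\section{Construction of the norm}

We prove Proposition \ref{prop:norm}. Define vectors in $\mathbb C^N$ by
\[
X(\theta)=N\,\E\big[b\,\rme^{\rmi b\cdot\theta}\big],\qquad\Psi(\theta)=X(\theta)-\rmi\theta\varphi(\theta).
\]
The vector $\Psi$ is the defect in Stein's identity, and it vanishes for a Gaussian column. Bessel's inequality gives $|X|\le\sqrt N$. With the dot product extended bilinearly, put
\[
q_R(\rho)=\sup_{|\theta|\le R\sqrt N}|\rho\cdot\Psi(\theta)|.
\]

\paragraph{The defects have small width.} We claim that for each fixed $R$,
\begin{equation}
\E\,q_R(Z)=o(N). \label{eq:width}
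\end{equation}
Since $\nabla\varphi=\rmi X/N$, the Jacobian of $\Psi$ is
\[
\nabla\Psi(z)=\rmi\,\mathsf E(z)+zX(z)^T/N,\qquad \mathsf E(z)=\E\big[(Nbb^T-I)\rme^{\rmi b\cdot z}\big].
\]
The real part $\mathsf E_1$ of $\mathsf E(z)$ is symmetric and has operator norm at most $2$. By (\ref{eq:adm}),
\[
\|\mathsf E_1\|_F^2=N\,\E\big[\cos(b\cdot z)\,(b^T\mathsf E_1b-\tr\mathsf E_1/N)\big]\le2N\varepsilon_N.
\]
The same bound holds for the imaginary part. Hence $\|\nabla\Psi(z)\|_F^2\le8N\varepsilon_N+2|z|^2/N$.

Fix $A,\delta>0$. For $|\theta|\le R\sqrt N$, the Gaussian Poincar\'e inequality gives
\[
\E\big|\Psi(\theta+AZ)-\E\Psi(\theta+AZ)\big|^2\le A^2\big(8N\varepsilon_N+2R^2+2A^2\big)=o(N).
\]
Because $|b|=1$, the mean can be computed exactly:
\[
\E\Psi(\theta+AZ)=\rme^{-A^2/2}\big(\Psi(\theta)+A^2X(\theta)/N\big).
\]
So $\Psi(\theta)$ can be recovered from a very noisy copy of $\theta$. Precisely, for large $N$ and all $|\theta|\le R\sqrt N$, the set
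\[
\Omega_\theta=\big\{z:\ |\rme^{A^2/2}\Psi(z)-\Psi(\theta)|<\delta\sqrt N/2\big\}
\]
satisfies $\Pr(\theta+AZ\in\Omega_\theta)\ge1/2$.

We now use a Gaussian shift, as in the usual proof of the dual Sudakov inequality. The likelihood ratio of $\theta+AZ$ with respect to $AZ$ has second moment $\rme^{|\theta|^2/A^2}$. By the Cauchy--Schwarz inequality,
\[
\Pr(AZ\in\Omega_\theta)\ge\tfrac14\rme^{-R^2N/A^2}.
\]
If $\Psi(\theta)$ and $\Psi(\theta')$ are at distance at least $\delta\sqrt N$, then $\Omega_\theta$ and $\Omega_{\theta'}$ are disjoint. Hence $\{\Psi(\theta):|\theta|\le R\sqrt N\}$ contains a $\delta\sqrt N$-net with at most $4\rme^{R^2N/A^2}$ points. These points have norm at most $(1+R)\sqrt N$. The bound on the maximum of finitely many Gaussians gives
\[
\limsup_N\ \E\,q_R(Z)/N\le C(1+R)R/A+\delta.
\]
Letting $A\to\infty$ and $\delta\to0$ proves (\ref{eq:width}).

\paragraph{Small defects give Gaussian projections.} For $z=\theta+\tau\rho$,
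\[
\frac{\rmd}{\rmd\tau}\Big(\varphi(z)\rme^{|z|^2/2N}\Big)=\frac{\rmi}{N}\,\rme^{|z|^2/2N}\,\rho\cdot\Psi(z).
\]
For $0\le\tau\le1$ we have $|z|^2\le\max\{|\theta|^2,|\theta+\rho|^2\}$. So if $|\theta|+|\rho|\le R\sqrt N$, integration gives
\begin{equation}
\Big|\varphi(\theta+\rho)-\varphi(\theta)\rme^{-(|\theta+\rho|^2-|\theta|^2)/2N}\Big|\le\rme^{|\theta|^2/2N}\,\frac{q_R(\rho)}{N}. \label{eq:ode}
\end{equation}

\paragraph{Exponential moments.} Let $\nu(\rho)=\inf\{u>0:\E\rme^{(b\cdot\rho)^2/u^2}\le2\}$. This is a norm on $\R^N$. Put $Y=\E_b\rme^{(b\cdot Z)^2/4}\ge1$. Then $\E Y=\sqrt2$, and Jensen's inequality gives $\nu(Z)\le2\sqrt{\max\{1,\log_2Y\}}\le2Y$. Hence $\E\nu(Z)\le3$.

For each integer $j\ge1$ there is $R_j\ge j$ with the following property. Suppose that a real random variable $V$ and a number $v\in[0,j^2]$ satisfy
\[
\E\rme^{V^2/j^4}\le2,\qquad \big|\E\rme^{\rmi\xi V}-\rme^{-v\xi^2/2}\big|\le j|\xi|/R_j\quad\text{for }|\xi|\le R_j/j.
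\]
Then $|\E\rme^V-\rme^{v/2}|\le1/j$. Indeed, counterexamples with $R_j\to\infty$ would contradict L\'evy's continuity theorem and the uniform integrability of $\rme^V$.

By (\ref{eq:width}), we can let $j=j(N)\to\infty$ so slowly that $R_j\,\E q_{R_j}(Z)\le N/j$ for large $N$. Define
\[
\|\rho\|_*=\frac Nj\,\nu(\rho)+R_j\,q_{R_j}(\rho).
\]
Then $W\le4N/j=o(N)$.

Let $\rho$ be regular. Then $q_{R_j}(\rho)/N=O(1/R_j)\to0$, and (\ref{eq:ode}) gives (\ref{eq:char}). For large $N$ we also have $|\rho|\le j\sqrt N$ and $\|\rho\|_*\le jN$. So $\nu(\rho)\le j^2$ and $q_{R_j}(\rho)\le jN/R_j$. By (\ref{eq:ode}), applied to $\theta=0$ and $\xi\rho$, the variable $V=b\cdot\rho$ satisfies the two conditions above with $v=|\rho|^2/N$. This gives (\ref{eq:laplace}). \qed

\section{Evaluation of the cavity increments}

We prove Lemma \ref{lem:cavity}. Take $B$, $G$ and $w$ independent. Fix a user $n$, and consider a system in which each other column is taken from $B$ or from $G$. Column $n$ is a vector $b$ of either law. The {\it cavity system} is obtained by setting $b=0$. We mark its quantities with a superscript $0$, so that $r(x)=r^0(x)+x_nb$.

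We condition on the cavity system and assume that $\sup_x|r^0(x)|\le R_0\sqrt N$. By Lemma \ref{lem:norm} this fails with probability $O(\rme^{-\sqrt N})$. The quantities to be estimated are bounded by polynomials in $N$, $\|G\|$ and $|w|$, so the exceptional event is negligible. All estimates below are uniform in $n$ and in the cavity system.

Call a random variable $V$ {\it tame} if, for each $\lambda$, $\limsup_N\E\rme^{\lambda|V|}$ is bounded in terms of $\lambda$ and the fixed constants. Lipschitz functions of boundedly many tame variables are tame, provided their Lipschitz constants and their values at $0$ are bounded. For any probability average and $\lambda\ge1$, Jensen's inequality gives
\[
\exp\big(\lambda\,|\log\langle\rme^V\rangle|\big)\le\langle\rme^{\lambda V}\rangle+\langle\rme^{-\lambda V}\rangle.
\]
So the operation $V\mapsto\log\langle\rme^V\rangle$ preserves tameness too. For tame variables, convergence of a difference to zero in probability implies its convergence in $L^2$, and the same holds for their exponentials.

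\paragraph{The increment.} For $j=1,2$ put $\rho_j(x)=\rho_{t_j}(r^0(x))$. These vectors do not depend on $b$, and they are regular by Lemma \ref{lem:filter}(b). Taylor's formula gives
\begin{align*}
d_j(x)&:=H_{t_j}(r(x))-H_{t_j}(r^0(x))=u_j(x)+e_j(x),\\
u_j(x)&=2x_n\,b\cdot\rho_j(x)+x_n^2,\\
e_j(x)&=x_n^2(|b|^2-1)-2x_n^2\int_0^1(1-\tau)\,b^TM_{t_j}(r^0(x)+\tau x_nb)\,b\ \rmd\tau.
\end{align*}
By (\ref{eq:laplace}), $u_j(x)$ is tame. The error $e_j(x)$ is tame as well. It tends to zero in probability by Lemma \ref{lem:filter}(c), because $\E\,b^TM_{t_j}(r^0(x))b\le t_jW/N\to0$. Both statements are uniform in $x$.

Adding user $n$ changes the filtered free energy by $D=\tilde F-\tilde F^0=\log\langle\rme^{Y(x)}\rangle^0$, where
\begin{align*}
J(x)&=-\beta^{-1}\log[\rme^{-\beta d_2(x')}]_x^0,\\
Y(x)&=\psi\big(H_{t_1}(r^0(x)),\tilde I^0(x)\big)-\psi\big(H_{t_1}(r^0(x))+d_1(x),\ \tilde I^0(x)+J(x)\big).
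\end{align*}
The variables $J$, $Y$ and $D$ are tame.

\paragraph{Reduction to finitely many replicas.} Draw $x^1,\dots,x^m$ independently from $\langle\cdot\rangle^0$. For each $l$, draw $x^{l1},\dots,x^{lm}$ independently from $[\cdot]^0_{x^l}$. These replicas are independent of $b$. Define $\hat J,\hat Y,\hat D$ as above, with the Gibbs averages replaced by empirical averages over the replicas and with $d_j$ replaced by $u_j$. These variables are tame, uniformly in $m$.

An empirical average of exponentials of tame variables differs from the Gibbs average by $O(m^{-1/2})$ in $L^2$. Apply this first to $J$ and then to $D$, and use $e_j\to0$. We obtain
\begin{equation}
\lim_{m\to\infty}\limsup_N\ \E\Big(|\hat D-D|^2+\big|\rme^{\hat Y(x^1)-\hat D}-\rme^{Y(x^1)-D}\big|^2\Big)=0. \label{eq:replicas}
\end{equation}
Given the replicas, $\hat D$ and $\rme^{\hat Y(x^1)-\hat D}$ are functions of the $m+m^2$ {\it fields}
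\[
b\cdot\rho_1(x^l),\qquad b\cdot\rho_2(x^{ll'}).
\]
For fixed $m$, both functions are Lipschitz uniformly in $N$, and the second is bounded by $m$.

\paragraph{Proof of (a).} By (\ref{eq:char}) with $\theta=0$, the joint law of the fields is asymptotically the same for the two laws of $b$. Their second moments are bounded, so the convergence holds in the Wasserstein distance $W_1$. Thus the two values of $\E\hat D$ differ by $o(1)$. By (\ref{eq:replicas}), so do the two values of $\E D$. Replacing the $K$ columns one at a time gives $\E\tilde F-\E\tilde F^G=o(K)$.

Since $\E D^2=O(1)$, the Efron--Stein inequality bounds the contribution of the columns to the variance by $O(K)$. The contribution of $w$ is $O(N)$ by the Poincar\'e inequality, because $|\nabla_w\tilde F|\le C(S+\sqrt N)$.

\paragraph{Proof of (b).} Now all columns have the same law. Write $\pi=\pi_{t_1}$ and $k=k_{t_1}$. By Lemma \ref{lem:filter},
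\[
\E\langle U_{t_1}\rangle\le2(1+\sigma)t_1W+2\sum_n\E\langle x_n\,b_n\cdot\pi(r(x))\rangle.
\]
It suffices to show that each term of the sum is $o(1)$. The term of user $n$ equals
\[
\E\big[x^1_n\ b\cdot\pi(r(x^1))\ \rme^{Y(x^1)-D}\big].
\]
Put $\pi^0=\pi(r^0(x^1))$. By Lemma \ref{lem:filter}(c), the difference $b\cdot\pi(r(x^1))-b\cdot\pi^0$ is tame and tends to zero. Also $\E(b\cdot\pi^0)^2=O(1)$. By (\ref{eq:replicas}) and the Cauchy--Schwarz inequality, it is enough to prove that for fixed $m$,
\begin{equation}
\E\big[x_n^1\ b\cdot\pi^0\ \rme^{\hat Y(x^1)-\hat D}\big]\longrightarrow0. \label{eq:spike}
\end{equation}

We first check that $\pi^0$ is nearly orthogonal to all the vectors that define the fields. For the inner replicas, Lemma \ref{lem:filter}(b) gives
\[
|\pi^0\cdot\rho_2(x^{ll'})|\le t_1\|\rho_2(x^{ll'})\|_*\le CNt_1/t_2=o(N).
\]
For the outer replicas it gives $|\pi^0\cdot\rho_1(x^l)|\le k(r^0(x^l))$. By hypothesis,
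\[
\E\big[k(r(x^1))\rme^{Y(x^1)-D}\big]=\E\langle k\rangle=o(N).
\]
Since $Y(x^1)-D$ is tame, $k(r(x^1))=o(N)$ in probability. The Lipschitz bound on $k$ then gives $k(r^0(x^1))=o(N)$ in probability. The same is true for every $x^l$.

Now condition on the replicas and apply (\ref{eq:char}), with $\theta$ a multiple of $\pi^0$ and $\rho$ a linear combination of the vectors $\rho_1(x^l)$ and $\rho_2(x^{ll'})$. It shows that $b\cdot\pi^0$ is asymptotically independent of the fields. This variable has mean zero and bounded variance, and it multiplies a bounded Lipschitz function of the fields. This proves (\ref{eq:spike}). \qed

\section{Evaluation of the number of traps at heavy load}

We prove Corollary \ref{cor:heavy}. We work in the Gaussian system, where we may take $s^0=(1,\dots,1)$. Put $L=\log(1/\alpha)$ and $a=\alpha/(50L)$, with $\alpha$ small. Constants here depend only on $C_0$.

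\paragraph{States of low energy are traps.} For a fixed vector $v$ we have $\Pr(|Gv|^2<|v|^2/2)\le\rme^{-N/16}$. There are at most $\exp[2aK\log(\rme/a)]\le\rme^{N/20}$ signed sets of size at most $2aK$. So w.h.p.\ $|G(s-s')|^2\ge2aK$ whenever $aK\le d(s,s')\le2aK$. By the triangle inequality, every state with $H(s)\le aK/8$ is then an $(a,a)$-trap.

\paragraph{There are many states of low energy.} Reserve $n=\lfloor\alpha^{1/8}K\rfloor$ users. Fix a set $A_0$ of at least $K/4$ other users, and flip their bits. We show that w.h.p., uniformly in $A_0$, some set $A$ of reserved users can be flipped in addition so that the energy is at most $aK/8$.

Let $z=w+2G1_{A_0}$. W.h.p.\ $K/2\le|z|^2\le(5+C_0)K$, and we condition on $z$. For reserved $i$, the variables $u_i=-\sqrt N\,G_i\cdot z/|z|$ are independent standard Gaussians. They are independent of the components $G_i^\perp$ orthogonal to $z$. W.h.p.\ at least $n/3$ of them are positive. Put
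\[
k=\big\lfloor|z|\sqrt{\pi N/8}\big\rfloor\asymp\alpha^{1/2}K,\qquad m=\lfloor n/(3k)\rfloor\asymp\alpha^{-3/8}.
\]
Using only the signs of the $u_i$, form $k$ disjoint groups of $m$ users with $u_i>0$. Consider the $m^k$ sets $A$ that contain one user from each group. For each of them, $2N^{-1/2}\sum_{i\in A}u_i$ has mean $|z|+o(1)$ and variance bounded as $N\to\infty$. By Markov's inequality, w.h.p.\ at least half of these sets satisfy
\[
\Big|2N^{-1/2}\sum_{i\in A}u_i-|z|\Big|\le K^{1/4}.
\]
Let $\mathcal A$ be the family of such sets, and condition on it. For $A\in\mathcal A$ the energy is at most $K^{1/2}+4V_A$, where $V_A=|G^\perp1_A|^2$.

We bound $\min_AV_A$ by combining a second moment with concentration, as in \cite{Frieze}. Let $\lambda=\alpha^{-1/4}$ and $Q=\sum_{A\in\mathcal A}\rme^{-\lambda V_A}$. Put $\chi=1+2\lambda k/N$, which is at most $1/\alpha$. Then $\E\rme^{-\lambda V_A}=\chi^{-(N-1)/2}$. If $|A\cap A'|=qk$, then with $c=1-1/\chi$,
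\[
\frac{\E\rme^{-\lambda(V_A+V_{A'})}}{(\E\rme^{-\lambda V_A})^2}=(1-c^2q^2)^{-(N-1)/2}\le\rme^{NLq^2/2}.
\]
The last step uses the convexity of $-\log(1-c^2q^2)$ in $q^2$.

For two sets chosen uniformly from all $m^k$, the overlap $qk$ is binomial with parameters $k$ and $1/m$. It takes a given value $j\ge\rme^2k/m$ with probability at most $\rme^{-j}$. Since $NL\le k$, we also have $NLq^2/2\le qk/2$. Therefore
\[
\frac{\E Q^2}{(\E Q)^2}\le4\big(\rme^{\rme^4NL/(2m^2)}+3\big)\le\exp(CNL\alpha^{3/4}).
\]
By the Paley--Zygmund inequality, $Q\ge\E Q/2$ with probability at least $\frac14\exp(-CNL\alpha^{3/4})$. On that event $\min_AV_A\le NL\alpha^{1/4}$.

The function $\min_AV_A^{1/2}$ is $\sqrt{k/N}$-Lipschitz in the standardized entries of $G^\perp$, and $k/N\le C\alpha^{-1/2}$. Gaussian concentration now gives $\min_AV_A\le CNL\alpha^{1/4}$ w.h.p. For small $\alpha$ the resulting energy is below $aK/8$, as required.

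Almost all of the $2^{K-n}$ subsets of unreserved users have size at least $K/4$, and different subsets give different states. By Markov's inequality, w.h.p.\ $T^G(a,a,\infty)\ge2^{K-n-1}$. Now apply Theorem \ref{thm:traps} and (\ref{eq:trapmin}). The corollary follows, because $\alpha^{1/8}\log2+h(a)<\alpha^{1/8}$ for small $\alpha$. \qed

\end{document}
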